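# Asynchronous Optimization over Graphs with Delay-Independent Stepsizes: Linear Convergence for Pairwise Objectives under Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents that each control one scalar variable and minimize a sum of smooth edge terms and convex node terms, using outdated information. Convergence rates in this setting are usually proved by shrinking the stepsize as the delays grow. We ask for which graphs and couplings this is necessary. If the edge terms are convex, it is never necessary. A single choice of parameters gives sublinear convergence on every graph and for every finite delay bound, and R-linear convergence under the Luo-Tseng error bound. We assume no strong convexity, diagonal dominance, or random activation. If only the sum of the edge terms is convex, delay-independent stepsizes are guaranteed to exist exactly on forests. Counterexamples show that the results do not extend to terms of three variables, vector blocks, or unbounded delays.

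**Index Terms:** Asynchronous algorithms; delay-independent stepsizes; error bounds; linear rate; multi-agent systems.

## I. Introduction

We study distributed optimization with an objective that splits along the edges of a graph. Let $\mathcal G=(\mathcal N,\mathcal E)$ have node set $\mathcal N=\{1,\dots,N\}$, no loops and no isolated nodes. Parallel edges are allowed. Agent $i$ controls $x_i\in\mathbb R$, and the agents aim to solve

$$\min_{\mathbf x\in\mathbb R^N}\ V(\mathbf x)\triangleq\underbrace{\sum_{e\in\mathcal E}f_e(\mathbf x_e)}_{F(\mathbf x)}+\underbrace{\sum_{i=1}^Ng_i(x_i)}_{G(\mathbf x)},\tag{P}$$

where $\mathbf x_e=(x_i,x_j)$ for $e=\{i,j\}$. Each $f_e$ is smooth. Each $g_i$ is convex, possibly nonsmooth, and may encode a constraint.

Cannelli, Facchinei, Scutari and Kungurtsev [1] introduced the asynchronous algorithm DAsyFLEXA for a class of problems containing (P). They prove a sublinear rate for stepsizes

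$$\gamma<\frac{2\tau}{L(2+\rho^2D^2)}.$$

Here $D$ bounds the delays, $\rho$ is the largest neighborhood size, $L$ is a Lipschitz constant, and $\tau$ is the strong convexity modulus of the agents' subproblems. Under the Luo-Tseng error bound [2], they obtain a linear rate when $\gamma/\tau$ is small enough.

This condition penalizes delays on every graph, and the agents must know $D$ to enforce it. We ask: *for which graphs and couplings do the conclusions of [1] hold with parameters chosen without regard to the delays?*

### A. Major contributions

**Convex edge terms.** If every $f_e$ is convex, each agent may use the usual coordinate-wise upper models and any $\gamma\in(0,1)$. For every finite delay bound, the algorithm then has the same order of complexity as in [1] (Theorem 1), and it converges R-linearly under the error bound (Theorem 2). The results persist under a small amount of negative curvature. Only that amount is limited by the delays.

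**Convex sum.** If $F$ is convex but its terms need not be, the graphs that always admit a delay-independent stepsize are exactly the forests (Theorem 3).

The iteration need not be nonexpansive in any weighted maximum norm, and it can fail under unbounded delays even when $F$ is strongly convex. Our proof instead shows that a run with an infinite past and a bounded Lyapunov function must be constant. Rescaling turns this fact into a descent inequality over windows of fixed length.

The constants come from a compactness argument and are not explicit. They necessarily deteriorate at least exponentially in $D$ (Sec. IV-B). Without an error bound, we prove convergence of the objective values but leave convergence of the iterates open.

### B. Related works

We group earlier results by how they control the effect of delays.

(a) *Stepsizes that depend on the delays* [1], [3]–[8]. The small-stepsize analysis is classical [3], and Tseng [4] combined it with error bounds. Later refinements include more general delay models [5], locally chosen stepsizes [6], randomized forward-backward methods under error bounds [7], and stepsizes adapted to measured delays [8]. These results allow general couplings, but their stepsizes decrease as the delays increase.

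(b) *Maximum-norm conditions* [3], [9]–[12]. Contraction in a weighted maximum norm gives convergence under arbitrary delays [3], [9]. Tseng, Bertsekas and Tsitsiklis [10] treat maps that are only nonexpansive in that norm, under bounded delays. Wu et al. [11] give delay-free parameters for proximal decentralized gradient descent with vector blocks. Their guarantee is asymptotic for convex local functions and linear for strongly convex ones.

For pairwise convex programs, Moallemi and Van Roy [12, Sec. 4] note that totally asynchronous gradient and coordinate methods typically require diagonal dominance. Positive definite quadratics on trees have this property after scaling [13]. Nonquadratic problems can lack it even on one edge (Sec. II).

(c) *Random activation or a central server* [14], [15]. The method of [14] has delay-free parameters when blocks are sampled randomly and independently of the delays. The method of [15] has them when a server averages updates of the entire vector.

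To our knowledge, the guarantees of Theorems 1 and 2 do not follow from these works. We borrow four ideas:

- centering proximal terms at outdated points, from [15];
- propagating an extreme value backward in time, from [10];
- measuring descent by a maximum over a window, from [16];
- deriving an estimate by rescaling and a Liouville theorem, as in [17].

Section II gives examples, Section III states the algorithm and the results, and Section IV gives counterexamples. The remaining proofs are in the Appendix.

## II. Motivating Examples

*Example #1: Estimation from pairwise measurements.* Let $f_e(\mathbf x_e)=\phi_e(a_ex_i+b_ex_j-z_e)$, where $\phi_e$ is the square, Huber, or squared hinge loss and the coefficients are arbitrary. Let $g_i$ be an $\ell_1$ penalty or the indicator of a closed interval. This covers LASSO with two nonzero entries per row, and systems of linear inequalities with two variables each.

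The solution need not be unique. However, $\nabla F$ and $\operatorname{prox}_G$ are piecewise affine. The error bound therefore holds by Robinson's theorem that polyhedral multifunctions are locally upper Lipschitz [18].

*Example #2: One edge without diagonal dominance.* Take

$$F(x_1,x_2)=\tfrac12(2x_1+x_2)_+^2+\tfrac12(2x_2-x_1)_+^2 .$$

Its Hessian equals $\begin{pmatrix}4&2\\2&1\end{pmatrix}$ on one open set and $\begin{pmatrix}1&-2\\-2&4\end{pmatrix}$ on another. A gradient step can be nonexpansive in the norm $\max_i|x_i|/w_i$ only if $2w_1\le w_2$ and $2w_2\le w_1$. Hence no weights and no stepsize work. Theorems 1 and 2 nevertheless apply.

## III. Distributed Asynchronous Algorithm

At iteration $k$, one agent $i=i^k$ updates its variable. For each edge $e=\{i,j\}$ at $i$, it uses information evaluated at an outdated pair

$$\mathbf y_e^k=\big(x_i^{k-d_i^k(e)},\,x_j^{k-d_j^k(e)}\big).$$

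As in [1], the delays may differ between terms. The agent's own variable may also be outdated, because $f_e$ may be known only to $j$. Whenever we consider an edge from the endpoint $i$, we list the argument $x_i$ first.

The agent replaces each $f_e$ by a strongly convex surrogate $\tilde f_{e,i}$ and computes

$$\hat x^k=\arg\min_{t\in\mathbb R}\Big\{\sum_{e\ni i}\tilde f_{e,i}(t;\mathbf y_e^k)+g_i(t)\Big\},\tag{1}$$

$$x_i^{k+1}=x_i^k+\gamma(\hat x^k-x_i^k).\tag{2}$$

> **Algorithm 1.** Choose $\gamma\in(0,1)$ and $\mathbf x^0\in\operatorname{dom}V$. Set $\mathbf x^k=\mathbf x^0$ for $k<0$. For $k=0,1,\dots$:
>
> (S.1) An agent $i^k$ becomes active, holding the pairs $\mathbf y_e^k$.
>
> (S.2) It computes $\hat x^k$ by (1).
>
> (S.3) It applies (2). The other variables do not change.

The basic surrogate is

$$\tilde f_{e,i}(t;\mathbf y)=\partial_if_e(\mathbf y)(t-y_i)+\frac{\tau_{e,i}}2(t-y_i)^2.\tag{3}$$

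If each agent's own variable is current in all its terms, then (1) with (3) reads

$$\hat x^k=\operatorname{prox}_{g_i/\tau_i}\Big(x_i^k-\frac1{\tau_i}\sum_{e\ni i}\partial_if_e(\mathbf y_e^k)\Big),\qquad\tau_i=\sum_{e\ni i}\tau_{e,i}.\tag{4}$$

This is DAsyFLEXA with linearized surrogates. For $G=0$, it is the asynchronous gradient method of [3] with stepsizes $\eta_i=\gamma/\tau_i$.

If the agent's own variable is outdated, there is one difference from DAsyFLEXA: the proximal term in (3) is centered at $y_i$ rather than at $x_i^k$. The neighbor implements this by sending the scalar $\partial_if_e(\mathbf y)-\tau_{e,i}y_i$ in place of $\partial_if_e(\mathbf y)$. Without this change the results are false (Sec. IV-C).

### A. Assumptions

**Assumption A (On Problem (P)).**

- (A1) Each $f_e:\mathbb R^2\to\mathbb R$ has an $L$-Lipschitz gradient, and $f_e+\frac\mu2\|\cdot\|^2$ is convex for some $\mu\ge0$.
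- (A2) Each $g_i:\mathbb R\to(-\infty,+\infty]$ is proper, closed and convex.
- (A3) The minimum $V^\star$ of (P) is attained.

Define the residual $r(\mathbf x)=\|\mathbf x-\operatorname{prox}_G(\mathbf x-\nabla F(\mathbf x))\|$. Its zero set $\mathcal X^\star$ is the set of stationary points.

**Assumption B (Luo-Tseng error bound).**

- (B1) For every $\nu>V^\star$ there are $\epsilon,\kappa>0$ such that $\operatorname{dist}(\mathbf x,\mathcal X^\star)\le\kappa\,r(\mathbf x)$ whenever $V(\mathbf x)\le\nu$ and $r(\mathbf x)\le\epsilon$.
- (B2) There is $\delta>0$ such that points of $\mathcal X^\star$ with different values of $V$ are at least $\delta$ apart.

Condition B2 is automatic when $V$ is convex.

**Assumption C (On the surrogates).** For some $\tau,\tilde L>0$, the derivatives $p_{e,i}(t;\mathbf y)=\partial_t\tilde f_{e,i}(t;\mathbf y)$ satisfy:

- (C1) $p_{e,i}(t;\mathbf y)-\tau t$ is nondecreasing in $t$.
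- (C2) $p_{e,i}(y_i;\mathbf y)=\partial_if_e(\mathbf y)$.
- (C3) $p_{e,i}$ is $\tilde L$-Lipschitz in $(t,\mathbf y)$.
- (C4) $(t-y_i)\big(p_{e,i}(t;\mathbf y)-\partial_if_e(t,y_j)\big)\ge0$.

The surrogate (3) qualifies whenever $\tau_{e,i}>0$ is at least the Lipschitz constant of $\partial_if_e$ in $x_i$. For convex $f_e$, so does $f_e(t,y_j)+\frac\tau2(t-y_i)^2$ with any $\tau>0$. Neither choice involves the delays.

**Assumption D (On the asynchronous model).** There are finite integers $B$ and $D$ such that:

- (D1) Every agent updates at least once in any $B$ consecutive iterations.
- (D2) All delays belong to $\{0,\dots,D\}$.

The schedule is otherwise arbitrary, and the agents need not know $B$ or $D$.

### B. Convergence analysis

Write $\mathcal P=(\mathcal G,L,\tilde L,\tau,\gamma,B,D)$. Convex edge terms correspond to $\mu=0$, which satisfies the condition $\mu\le\mu_0$ below for all $B$ and $D$.

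**Theorem 1.** *There are $\mu_0>0$ and $C_1<\infty$, depending only on $\mathcal P$, such that under Assumptions A, C and D with $\mu\le\mu_0$, Algorithm 1 has the following properties.*

*(a) The steps and residuals satisfy*
$$\sum_{k\ge0}\|\mathbf x^{k+1}-\mathbf x^k\|^2+\sum_{k\ge B}r(\mathbf x^k)^2\le C_1\big(V(\mathbf x^0)-V^\star\big).$$
*Hence every limit point is stationary, and $r(\mathbf x^k)^2\le\epsilon$ for some $k\le B+C_1(V(\mathbf x^0)-V^\star)/\epsilon$.*

*(b) $V(\mathbf x^k)-V^\star\le C_1(V(\mathbf x^0)-V^\star)$ for all $k$.*

*(c) If $\mu=0$, then $V(\mathbf x^k)\to V^\star$. If $\mathcal X^\star$ is also bounded, then $V(\mathbf x^k)-V^\star=O(1/k)$.*

*Proof.* See Appendix C.

**Theorem 2.** *In the setting of Theorem 1, let Assumption B hold. Then there are $\mathbf x^\star\in\mathcal X^\star$ and $\lambda\in(0,1)$ such that*
$$|V(\mathbf x^k)-V(\mathbf x^\star)|=O(\lambda^k),\qquad\|\mathbf x^k-\mathbf x^\star\|=O(\lambda^{k/2}).$$

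*Proof.* See Appendix D.

When only the sum $F$ is convex, the answer depends on the graph.

**Theorem 3.** *Let $\mathcal G$ have no parallel edges. Consider (2) and (4), with each agent's own variable current.*

*(a) Let $\mathcal G$ be a forest. Suppose that each $f_e$ is $C^2$ with an $L$-Lipschitz gradient, $F$ is convex, and A2–A3 hold. There is $\tau_0$, depending only on $\mathcal G$ and $L$, with the following property. If all $\tau_i\ge\tau_0$, then all conclusions of Theorem 1 hold under Assumption D, for every $B$ and $D$. Under Assumption B, so do those of Theorem 2.*

*(b) Let $\mathcal G$ contain a cycle. There is a strongly convex quadratic instance of (P), with $G=0$ and unit Hessian diagonal, such that for any stepsizes $\eta_i\in(0,2)$ some run satisfying Assumption D is unbounded.*

*Proof.* See Appendix E for (a) and Sec. IV-A for (b).

## IV. Counterexamples

The constructions follow the classical pattern of [3], [9], in which agents iterate many times on frozen information.

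### A. Cycles, larger terms, and vector blocks

*Proof of Theorem 3(b).* Number a cycle $1,\dots,\ell$ and set

$$F(\mathbf x)=\tfrac12\|\mathbf x\|^2-a\,(x_1x_2+\dots+x_{\ell-1}x_\ell-x_\ell x_1),\qquad\frac12<a<\frac1{2\cos(\pi/\ell)}.$$

The signed adjacency matrix of this cycle has eigenvalues $2\cos((2j+1)\pi/\ell)$, so $F$ is strongly convex.

Divide time into rounds of $2n$ cyclic sweeps, with $n$ even. Put $\theta_i=(1-\eta_i)^n$ and $\theta=\max_i\theta_i$. Let $w_i^m$ be the difference between the largest and smallest values of $x_i$ during round $m$, including its starting value. Run round 1 without delays from $(1,0,\dots,0)$, so that $w_1^1>0$.

In round $m+1$, an agent $i$ on the cycle goes through two phases of $n$ sweeps. In the first, it uses those values of its neighbors from round $m$ that make its exact coordinate minimizer largest. In the second, it uses those that make it smallest. The two minimizers satisfy $h^+-h^-=a(w_{i-1}^m+w_{i+1}^m)$, with indices modulo $\ell$.

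A phase with minimizer $h$ moves $x_i$ from $s$ to $s'=h+\theta_i(s-h)$. Thus $|s'-h|\le\frac\theta{1-\theta}w_i^{m+1}$, which gives $h^+-h^-\le\frac{1+\theta}{1-\theta}w_i^{m+1}$. Summing over the cycle,

$$\sum_{i=1}^\ell w_i^{m+1}\ge2a\,\frac{1-\theta}{1+\theta}\sum_{i=1}^\ell w_i^m .$$

The factor exceeds one for large $n$. Assumption D holds with $B=N$ and $D=4nN$. ∎

The construction has three further consequences.

*Negative curvature.* The edge terms $\frac14(x_i^2+x_j^2)\mp ax_ix_j$ have $\mu=a-\frac12$, which can be arbitrarily small. So $\mu_0$ must depend on $D$.

*Three variables.* For $\ell=N=3$, $F$ is a single convex term in three variables. Theorem 1 does not extend to such terms.

*Vector blocks.* Let a central agent control $\mathbf z\in\mathbb R^2$, and let three leaves control $x_1,x_2,x_3$. Take the convex edge terms $\frac12(\langle\mathbf v_l,\mathbf z\rangle-x_l)^2+\frac1{24}\|\mathbf z\|^2$, with unit vectors $\mathbf v_l$ at mutual angles $2\pi/3$.

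The Hessian in $\mathbf z$ is $\frac74I$, so small gradient steps relax each $\langle\mathbf v_l,\mathbf z\rangle$ as above. The exact minimizer in $\mathbf z$ has $\langle\mathbf v_1,\mathbf z\rangle=\frac47(x_1-\frac12x_2-\frac12x_3)$, and symmetrically for the other $l$. Leaf $l$ has exact minimizer $\langle\mathbf v_l,\mathbf z\rangle$. Use two phases for each $l$ in every round. The same estimate shows that the sum of the six ranges grows by a factor of at least $\frac87\big(\frac{1-\theta}{1+\theta}\big)^2$ every two rounds. Thus no fixed small stepsize suffices.

### B. The role of the delay bound

Take $F=\frac14\sum_{i<j}(x_i+x_j)^2$ on a triangle, with $G=0$ and $\tau_{e,i}=\frac12$. The terms are convex, $F$ is strongly convex, and Assumption C holds.

Starting from $s\mathbf 1$, perform $n$ sweeps in which each agent sees the others frozen at $s$. The result is $-\big(1-2(1-\gamma)^n\big)s\mathbf 1$.

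Repeating this round satisfies Assumption D with $B=3$ and $D=3n$. Hence $C_1$ and $1/(1-\lambda)$ must grow at least exponentially in $D$. If round $m$ instead has $n_0+m$ sweeps, with $n_0$ large, the product of the absolute values of the factors is positive and the iterates oscillate forever. The same happens with bounded delays when $\gamma=1$. So both D2 and $\gamma<1$ are needed.

### C. The center of the proximal term

Let agent 2 hold $f_e=\frac12(x_1-x_2)^2$. Let $g_1=0$, and let $g_2$ be the indicator of $\{0\}$. With the proximal term centered at the current value, agent 1 performs $x_1\leftarrow x_1-\eta_1y_1$. Using one message $n$ times multiplies $x_1$ by $1-n\eta_1$. Repeating this diverges when $n>2/\eta_1$.

## V. Appendix

### A. Notation

The letter $c$ denotes positive constants that depend only on $\mathcal P$ and may change between occurrences. Set

$$\Delta_k=\|\mathbf x^{k+1}-\mathbf x^k\|,\qquad\sigma_k^2=\sum_{l=k-B-D}^{k-1}\Delta_l^2 .$$

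We call the minimizer in (1) the *response* of agent $i$ to the inputs $(\mathbf y_e)$. By C1 and C3, it is $c$-Lipschitz in the inputs. With $i=i^k$, its optimality condition is

$$\xi^k\triangleq-\sum_{e\ni i}p_{e,i}(\hat x^k;\mathbf y_e^k)\in\partial g_i(\hat x^k).\tag{5}$$

For $k\ge B$, let $l_i\in[k-B,k-1]$ be the last update of agent $i$ before $k$. Define $\mathbf u^k=(\hat x^{l_i})_i$ and $\boldsymbol\zeta^k=(\xi^{l_i})_i$, so that $\boldsymbol\zeta^k\in\partial G(\mathbf u^k)$.

### B. Preliminaries

The following estimates are of the kind used in [1], [4]. They do not require convexity of $F$.

**Lemma 4.** *Let Assumptions A, C and D hold. There is $c_0>0$, depending only on $\mathcal P$, such that:*

*(a) $V(\mathbf x^k)\le V(\mathbf x^h)+c_0\sum_{l=h-D}^{k-1}\Delta_l^2$ for $0\le h\le k$.*

*(b) $\|\mathbf u^k-\mathbf x^k\|+\|\boldsymbol\zeta^k+\nabla F(\mathbf u^k)\|+r(\mathbf x^k)+\sigma_{k+1}\le c\,\sigma_k$ for $k\ge B$.*

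*(c) $V(\mathbf x^k)\le(1-\gamma)V(\mathbf x^{k-B})+\gamma V(\mathbf u^k)+c\,\sigma_k^2$ for $k\ge B$.*

*(d) $\Delta_k\le c\big(\sqrt{V(\mathbf x^0)-V^\star}+\sum_{l<k}\Delta_l\big)$ for $k\ge0$.*

*Proof.* Let $i=i^k$. Since $|\hat x^k-x_i^k|=\Delta_k/\gamma$, conditions C2 and C3 give

$$|\xi^k+\partial_iF(\mathbf x^k)|\le c\sum_{l=k-D}^k\Delta_l.\tag{6}$$

Put $\beta_k=g_i(x_i^k)-g_i(\hat x^k)-\xi^k(x_i^k-\hat x^k)\ge0$. Convexity of $g_i$ and (2) yield

$$g_i(x_i^{k+1})\le g_i(x_i^k)+\xi^k(x_i^{k+1}-x_i^k)-\gamma\beta_k,\tag{7}$$

$$g_i(x_i^{k+1})\le g_i(\hat x^k)+\xi^k(x_i^{k+1}-\hat x^k)+(1-\gamma)\beta_k.\tag{8}$$

(a) Combine (6), (7) and the descent lemma for $F$, and sum over the iterations. This gives the stronger bound

$$V(\mathbf x^k)\le V(\mathbf x^h)-\gamma\sum_{l=h}^{k-1}\beta_l+c_0\sum_{l=h-D}^{k-1}\Delta_l^2.\tag{9}$$

(b) The first two terms are bounded using $x_i^k=x_i^{l_i+1}$ and (6). Since $\mathbf u^k=\operatorname{prox}_G(\mathbf u^k+\boldsymbol\zeta^k)$, we have $r(\mathbf u^k)\le\|\boldsymbol\zeta^k+\nabla F(\mathbf u^k)\|$. As $r$ is $c$-Lipschitz, this bounds the third term.

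The inputs at iterations $k$ and $l_i$ all have indices in $[k-B-D,k]$. Hence $|\hat x^k-u_i^k|\le c\sigma_k$. This bounds $\Delta_k$, and therefore $\sigma_{k+1}$.

(c) Sum (8) over the iterations $l_i$. With the descent lemma at $\mathbf u^k$ and part (b), we get

$$V(\mathbf x^k)\le V(\mathbf u^k)+(1-\gamma)\sum_i\beta_{l_i}+c\sigma_k^2.$$

Multiply this by $\gamma$ and add $1-\gamma$ times (9) with $h=k-B$.

(d) Let $t$ be the response of $i$ to the inputs $(\mathbf x_e^0)$. Integrating C4 gives

$$f_e(t,y_j)-f_e(\mathbf y)\le\tilde f_{e,i}(t;\mathbf y)-\tilde f_{e,i}(y_i;\mathbf y).$$

By C1, replacing $x_i^0$ with $t$ therefore lowers $V$ by at least $\frac\tau2(t-x_i^0)^2$. So $|t-x_i^0|\le c\sqrt{V(\mathbf x^0)-V^\star}$. The Lipschitz continuity of the response completes the proof. ∎

We also need two facts about convex functions of two variables.

**Lemma 5.** *Let $f:\mathbb R^2\to\mathbb R$ be convex and $C^1$.*

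*(a) If $s,s'\in[a_1,b_1]$ and $t,t'\in[a_2,b_2]$, then*
$$(b_1-a_1)\big[\partial_1f(b_1,t)-\partial_1f(a_1,t')\big]+(b_2-a_2)\big[\partial_2f(s,b_2)-\partial_2f(s',a_2)\big]\ge0.$$

*(b) If $s\ge a_1$, $t\ge a_2$ and $\mathbf v\ge0$, then*
$$v_1\,\partial_1f(a_1,t)+v_2\,\partial_2f(s,a_2)\le\sup_{\mathbf y}\langle\nabla f(\mathbf y),\mathbf v\rangle.$$

*Proof.* See Appendix F.

### C. Proof of Theorem 1

The proof has four steps. Step 1 identifies boxes that the algorithm cannot leave. Step 2 treats runs with an infinite past. Step 3 deduces descent over windows, and Step 4 derives the rates. Steps 1 and 2 assume only A1 with $\mu=0$, A2, C and D. In particular, they do not assume that a minimizer exists.

#### Step 1: Invariant boxes

Let $R=\prod_i[a_i,b_i]$ be a compact box. A *response to $R$* is a response whose inputs lie in the corresponding two-dimensional projections of $R$. We call $R$:

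- *supported* if every agent $i$ has a response to $R$ that is at least $b_i$ and one that is at most $a_i$;
- *invariant* if every response of every agent $i$ to $R$ lies in $[a_i,b_i]$.

If $D+1$ consecutive iterates lie in an invariant box, so do all later iterates.

**Lemma 6.** *Every supported box is invariant.*

*Proof.* Put $w_i=b_i-a_i$. For $e=\{i,j\}$, define

$$\delta_{e,i}=\min_{s\in[a_j,b_j]}\partial_if_e(b_i,s)-\max_{s\in[a_j,b_j]}\partial_if_e(a_i,s),\qquad\delta_i=\sum_{e\ni i}\delta_{e,i}.$$

If $t\ge b_i\ge y_i$, then C1, C2 and C4 give

$$p_{e,i}(t;\mathbf y)\ge\partial_if_e(b_i,y_j)+\tau(t-b_i).$$

Likewise, if $t'\le a_i\le y_i$, then

$$p_{e,i}(t';\mathbf y)\le\partial_if_e(a_i,y_j)-\tau(a_i-t').\tag{10}$$

Suppose that $t\ge b_i$ and $t'\le a_i$ are responses to $R$ with $t>t'$. The two bounds, (5), and monotonicity of $\partial g_i$ imply

$$\delta_i\le-\tau(t-t'-w_i).\tag{11}$$

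Since $R$ is supported, $\delta_i\le0$ whenever $w_i>0$. On the other hand,

$$\sum_iw_i\delta_i=\sum_{e=\{i,j\}}(w_i\delta_{e,i}+w_j\delta_{e,j}),$$

and each summand on the right is nonnegative by Lemma 5(a). Thus all these summands vanish, and $\delta_i=0$ whenever $w_i>0$.

Now let $w_i=0$ and $e=\{i,j\}$. If $w_j=0$, then $\delta_{e,i}=0$. If $w_j>0$, then $\delta_{e,j}=0$, so $f_e$ is affine on the segment $\{a_i\}\times[a_j,b_j]$. The tangent plane at one point of this segment then supports $f_e$ along all of it. So $\nabla f_e$ is constant on the segment, and again $\delta_{e,i}=0$.

We have shown that $\delta_i=0$ for every $i$. A response outside $[a_i,b_i]$, paired with a supporting response on the opposite side, would contradict (11). ∎

#### Step 2: Runs with an infinite past

An *ancient run* is a sequence $(\mathbf x^k)_{k\le0}$ that obeys (1) and (2) for all $k<0$, with a schedule satisfying Assumption D.

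**Proposition 7.** *An ancient run with $\sup_{k\le0}\big(V(\mathbf x^k)+\sigma_k^2\big)<\infty$ is constant.*

*Proof.* **(i) The run is bounded.** Otherwise, choose $k_n$ with $\|\mathbf x^{k_n}\|\to\infty$ and $\mathbf x^{k_n}/\|\mathbf x^{k_n}\|\to\mathbf v$. Changing signs of coordinates preserves the assumptions, so we may take $\mathbf v\ge0$. Let $S=\{i:v_i>0\}$.

The run lies in a closed convex sublevel set of $V$. Hence $V(\mathbf x^0+t\mathbf v)$ is bounded above for $t\ge0$. The asymptotic slopes

$$\alpha_e=\lim_{t\to\infty}\frac{f_e(\mathbf x_e^0+t\mathbf v_e)}t,\qquad\alpha_i=\lim_{t\to\infty}\frac{g_i(x_i^0+tv_i)}t$$

exist in $(-\infty,+\infty]$ by convexity, and they satisfy

$$\sum_e\alpha_e+\sum_i\alpha_i\le0.\tag{12}$$

The subgradient inequality gives $\langle\nabla f_e(\mathbf y),\mathbf v_e\rangle\le\alpha_e$ for all $\mathbf y$. It also gives $\xi v_i\le\alpha_i$ for every subgradient $\xi$ of $g_i$ at any point. Terms that involve no coordinate in $S$ have slope zero.

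Since $V$ has an affine minorant, the hypothesis implies $\sigma_{k_n}^2=O(\|\mathbf x^{k_n}\|)$. We can therefore fix $n$ so large that

$$x_i^k>x_i^0\qquad\text{for all }i\in S,\quad k_n-D\le k\le k_n.$$

For $i\in S$, let $a_i=\min_{k_n-D\le k\le0}x_i^k$. This minimum is first reached through an update at some iteration $l\ge k_n$. Since $x_i^l>a_i=x_i^{l+1}$ and $\gamma<1$, the response $\hat x^l$ is strictly below $a_i$. Every input of that update in a coordinate $j\in S$ is at least $a_j$.

By (5) and (10), there are thus a subgradient $\xi_i$ of $g_i$ and numbers $s_{e,i}$ such that

$$\xi_i+\sum_{e=\{i,j\}}\partial_if_e(a_i,s_{e,i})>0,\qquad s_{e,i}\ge a_j\ \text{ if }j\in S.$$

Multiply by $v_i$ and sum over $i\in S$. An edge with one endpoint in $S$ contributes at most $\alpha_e$. By Lemma 5(b), so does an edge with both endpoints in $S$. Therefore $\sum_e\alpha_e+\sum_i\alpha_i>0$, contradicting (12).

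**(ii) The run approaches a minimizer on each face of its bounding box.** Let $\Omega$ be the closure, under pointwise convergence, of the set of backward shifts $(\mathbf x^{k-m})_{k\le0}$, $m\ge0$. By (i), $\Omega$ is compact. It is also closed under backward shifts. Its members are ancient runs: each iteration has finitely many choices of agent and delays, so a diagonal argument and continuity of the response apply.

Consider any nonempty compact $\Omega'\subseteq\Omega$ closed under backward shifts. Let $R'=\prod_i[a_i',b_i']$ be the smallest box containing all points of its members. By shift invariance and compactness, some $\omega\in\Omega'$ has $\omega_i^0=b_i'$. At the last update $l<0$ of agent $i$ in $\omega$,

$$b_i'=(1-\gamma)\omega_i^l+\gamma t,\tag{13}$$

where $t$ is a response to $R'$. Since $\omega_i^l\le b_i'$, we get $t\ge b_i'$. The lower faces are treated in the same way. So $R'$ is supported, and it is invariant by Lemma 6.

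Now (13) forces $t=b_i'$ and, since $\gamma<1$, also $\omega_i^l=b_i'$. Repeating this backward gives $\omega_i^k=b_i'$ for all $k\le0$. Consequently $\{\omega\in\Omega':\omega_i\equiv b_i'\}$ is again nonempty, compact and closed under backward shifts. The same holds with $a_i'$ in place of $b_i'$.

Let $R$ be the smallest box containing the original run. It is also the box associated with $\Omega$. Apply the preceding restriction to any chosen face of $R$, and then to the other coordinates in turn. We obtain a constant member of $\Omega$ on that face. By D1, C2 and (5), the value of a constant run minimizes $V$.

**(iii) The box $R$ is a point.** By (ii), $R$ is the bounding box of a finite set $Z$ of minimizers, each of which is a constant member of $\Omega$. Fix $\mathbf z\in Z$. The box $R_{1/2}=\frac12(\mathbf z+R)$ is the bounding box of $\frac12(\mathbf z+Z)$, and this set consists of minimizers by convexity. Each coordinate of a minimizer is the response to that minimizer. Hence $R_{1/2}$ is supported, and so it is invariant.

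The box $R_{1/2}$ contains every point of $R$ that is sufficiently close to $\mathbf z$. Since the constant run $\mathbf z$ belongs to $\Omega$, the original run has $D+1$ consecutive iterates in $R_{1/2}$ at arbitrarily early times. By invariance, the whole run lies in $R_{1/2}$. Thus $R\subseteq R_{1/2}$, and $R$ is a point. ∎

#### Step 3: Lyapunov function and its descent

With $c_0$ from Lemma 4, define

$$\tilde V_k=V(\mathbf x^k)+(c_0+1)\sigma_k^2.$$

**Proposition 8.** *There are $\mu_0\in(0,1]$ and an integer $K\ge B$, depending only on $\mathcal P$, such that under Assumptions A, C and D with $\mu\le\mu_0$,*

$$\tilde V_k+\sigma_k^2\le\max_{k-K\le l<k}\tilde V_l\qquad\text{for all }k\ge K.\tag{14}$$

*Proof.* Suppose not. Then for every $n\ge B$ there are an instance with $\mu\le1/n$, a run, and an index $k\ge n$ that violate (14) with $K=n$. We have $\sigma_k>0$, since otherwise $\tilde V_k=V(\mathbf x^{k-1})\le\tilde V_{k-1}$.

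*Normalization.* We transform each instance as follows, suppressing the index $n$.

1. Relabel time so that the violating index is $0$.
2. Translate so that $\mathbf x^0=0$. Divide the variables by $\sigma_0$, and all functions and surrogates by $\sigma_0^2$. Now $\sigma_0=1$.
3. Subtract from each $f_e$ its tangent plane at $0$. Subtract the corresponding linear terms from the surrogates and add them to the $g_i$.
4. Add constants so that $g_i(u_i^0)=0$.

These operations map runs to runs, and they preserve $\mathcal P$, $\mu$ and the violation of (14). Thus

$$V(\mathbf x^l)+(c_0+1)\sigma_l^2\le V(\mathbf x^0)+c_0+2\qquad(-n\le l\le0).\tag{15}$$

*Uniform bounds.* Lemma 4(a) gives $V(\mathbf x^0)\le V(\mathbf x^l)+c_0\sigma_l^2+c_0\sum_{h=l}^{-1}\Delta_h^2$. With (15), this yields

$$\Delta_{l-1}^2\le\sigma_l^2\le c_0+2+c_0\sum_{h=l}^{-1}\Delta_h^2.$$

By backward induction, $\mathbf x^l$ is bounded independently of $n$ for each fixed $l$.

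Since $F$ and $\nabla F$ vanish at $0$, Lemma 4(b) bounds $\mathbf u^0$, $\boldsymbol\zeta^0$ and $V(\mathbf u^0)=F(\mathbf u^0)$. Lemma 4(c) and (15) then give $V(\mathbf x^0)\le(1-\gamma)V(\mathbf x^0)+c$. So the right side of (15) is bounded above independently of $n$.

*Passage to the limit.* Take a diagonal subsequence along which $\mathbf u^0$, $\boldsymbol\zeta^0$ and every $\mathbf x^l$ converge, and along which the agent and delays at each fixed iteration are eventually constant. By the Arzelà-Ascoli theorem, we may also assume that $f_e$, $\nabla f_e$ and $p_{e,i}$ converge locally uniformly. Their limits satisfy A1 with $\mu=0$, and Assumption C.

Every sequence of convex functions on $\mathbb R$ has a subsequence that epi-converges to a lower semicontinuous convex function [19, Thms. 7.6 and 7.17]. We may therefore assume that $g_i^n$ epi-converges to such a function $g_i$. This means that $\liminf g_i^n(t_n)\ge g_i(t)$ whenever $t_n\to t$, and that $g_i^n(t_n)\to g_i(t)$ for some such sequence.

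The limit is proper, because $g_i^n(u_i^0)=0$ and $g_i^n(t)\ge\zeta_i^0(t-u_i^0)$. The two properties of epi-convergence let us pass to the limit in the subgradient inequality expressed by (5). The first property also lets us pass to the limit in the uniform bound on the left side of (15).

The limit is therefore an ancient run of a problem with convex edge terms, with $\sup_{l\le0}(V(\mathbf x^l)+\sigma_l^2)<\infty$ and $\sigma_0=1$. This contradicts Proposition 7. ∎

#### Step 4: Convergence rates

Let $M_m$ be the maximum of $\tilde V_k$ over $mK\le k<(m+1)K$, attained at $k_m$. By (14), the right side of (14) is nonincreasing in $k$. For $m\ge1$, it follows that

$$\sigma_{k_m}^2\le M_{m-1}-M_m,\qquad V(\mathbf x^{k_m-B})\le M_{m-1}.\tag{16}$$

Applying $\sigma_{k+1}\le c\sigma_k$ at most $2K$ times gives

$$\sigma_k^2\le c\,(M_{m-1}-M_m)\qquad\text{for }(m+1)K\le k<(m+2)K.\tag{17}$$

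For $k<2K$, Lemma 4(d) gives $\sigma_k^2\le c(V(\mathbf x^0)-V^\star)$. Lemma 4(a) then gives $M_0-V^\star\le c(V(\mathbf x^0)-V^\star)$. Since $M_m$ is nonincreasing, this proves part (b).

Summing (17) and using $M_m\ge V^\star$, we obtain $\sum_k\sigma_k^2\le c(V(\mathbf x^0)-V^\star)$. Together with Lemma 4(b), this proves part (a).

For any $\mathbf z\in\operatorname{dom}V$, A1 and A2 imply

$$V(\mathbf u^k)\le V(\mathbf z)+\|\boldsymbol\zeta^k+\nabla F(\mathbf u^k)\|\,\|\mathbf u^k-\mathbf z\|+c\mu\|\mathbf u^k-\mathbf z\|^2.$$

Insert this into Lemma 4(c) at $k=k_m$, and use Lemma 4(b) and (16). We obtain

$$M_m-V(\mathbf z)\le(1-\gamma)\big(M_{m-1}-V(\mathbf z)\big)+c\Big(\sigma_{k_m}^2+\sigma_{k_m}\|\mathbf x^{k_m}-\mathbf z\|+\mu\|\mathbf x^{k_m}-\mathbf z\|^2\Big).\tag{18}$$

For part (c), let $\mu=0$ and fix a minimizer $\mathbf z$. Part (a) and the Cauchy-Schwarz inequality give $\|\mathbf x^{k_m}-\mathbf z\|=O(\sqrt m)$. Summability of $\sigma_{k_m}^2$ gives $\liminf_m\sqrt m\,\sigma_{k_m}=0$. Passing to the limit in (18) along a subsequence shows that $M_m\downarrow V^\star$.

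If $\mathcal X^\star$ is bounded, so are the sublevel sets of the convex function $V$. By part (b), the iterates are then bounded. With $\varepsilon_m=M_m-V^\star$, (16) and (18) give $\varepsilon_{m-1}\le C\sqrt{\varepsilon_{m-1}-\varepsilon_m}$ for some $C$. Hence $1/\varepsilon_m\ge1/\varepsilon_{m-1}+C^{-2}$ as long as $\varepsilon_m>0$. So $\varepsilon_m=O(1/m)$. ∎

### D. Proof of Theorem 2

**Step 1: The limiting value.** Let $\mathbf z^k$ be a nearest point of $\mathcal X^\star$ to $\mathbf x^k$. By Theorem 1, $V(\mathbf x^k)$ is bounded and $r(\mathbf x^k)\to0$. So B1 and Lemma 4(b) give

$$\|\mathbf x^k-\mathbf z^k\|\le c\kappa\,\sigma_k\qquad\text{for large }k.\tag{19}$$

Thus $\|\mathbf z^{k+1}-\mathbf z^k\|\to0$. By B2, $V(\mathbf z^k)$ eventually equals a constant $\bar V$. Stationarity of $\mathbf z^k$ implies

$$V(\mathbf x^k)\ge\bar V-c\|\mathbf x^k-\mathbf z^k\|^2\qquad\text{for large }k.\tag{20}$$

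Since $M_m$ is nonincreasing, it follows that $\varepsilon_m\triangleq M_m-\bar V\ge0$.

**Step 2: Geometric decay.** Apply (18) with $\mathbf z=\mathbf z^{k_m}$, and use (16) and (19). For large $m$ and some $C=C(\mathcal P,\kappa)$,

$$\varepsilon_m\le(1-\gamma)\varepsilon_{m-1}+C(\varepsilon_{m-1}-\varepsilon_m),\qquad\text{that is,}\qquad\varepsilon_m\le\Big(1-\frac\gamma{1+C}\Big)\varepsilon_{m-1}.$$

Put $\lambda=\big(1-\frac\gamma{1+C}\big)^{1/K}$. By (17), $\sigma_k=O(\lambda^{k/2})$. Therefore $\mathbf x^k$ converges at this rate to some $\mathbf x^\star\in\mathcal X^\star$. Since $\mathbf z^k\to\mathbf x^\star$, B2 gives $V(\mathbf x^\star)=\bar V$.

Finally, $V(\mathbf x^k)-\bar V\le\varepsilon_{\lfloor k/K\rfloor}=O(\lambda^k)$. The matching lower bound follows from (19) and (20). ∎

### E. Proof of Theorem 3(a)

Here the update (4) depends only on $F$, and not on how $F$ is split into edge terms. It therefore suffices to find a splitting into convex terms whose Lipschitz constants are controlled by $\mathcal G$ and $L$.

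Root each tree. For a node $i$ with parent $j$, let $\mathcal T_i$ consist of the edge $\{i,j\}$ and all edges below $i$. Define

$$h_i(t)=\inf\Big\{\sum_{e\in\mathcal T_i}\mathbf d_e^T\nabla^2f_e(\mathbf x_e)\mathbf d_e:\ \mathbf x,\mathbf d\in\mathbb R^N,\ x_j=t,\ d_j=1\Big\}.$$

This function is upper semicontinuous, being an infimum of continuous functions. Taking $\mathbf d$ supported on $j$ gives $h_i\le L$. Setting $\mathbf d$ to zero off the nodes of $\mathcal T_i$ and using $\nabla^2F\succeq0$ gives $h_i\ge-NL$.

The sets $\mathcal T_l$ for different children $l$ of $i$ share only the node $i$, so we can minimize over them separately. For $e=\{i,j\}$ and all $s,t,d\in\mathbb R$, this gives

$$h_i(t)\le(d,1)\,\nabla^2f_e(s,t)\,(d,1)^T+d^2\sum_{l\text{ child of }i}h_l(s).$$

Equivalently, $\nabla^2f_e(s,t)+\operatorname{diag}\big(\sum_lh_l(s),-h_i(t)\big)\succeq0$. At a root, convexity of $F$ gives $\sum_lh_l\ge0$ in the same way.

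Let $H_i$ be a second antiderivative of $h_i$, and put

$$\bar f_e(s,t)=f_e(s,t)+\sum_{l\text{ child of }i}H_l(s)-H_i(t).$$

This function has a Lipschitz gradient. Along every line its second derivative is nonnegative almost everywhere, so it is convex. The difference $F-\sum_e\bar f_e$ consists of one convex function $\sum_lH_l$ at each root, which we add to an incident edge.

The resulting terms are convex, with gradient Lipschitz constants at most some $L'(\mathcal G,L)$. Take $\tau_0=NL'$ and $\tau_{e,i}=\tau_i/\deg(i)$. Then Assumption C holds, and Theorems 1 and 2 apply with $\mu=0$. ∎

### F. Proof of Lemma 5

(a) Composing $f$ with a diagonal affine map reduces the claim to the unit square. By continuity, we may take $s,s',t,t'\in(0,1)$. Set

$$P=(1,t),\quad P'=(0,t'),\quad Q=(s,1),\quad Q'=(s',0).$$

These are the vertices of a convex quadrilateral with diagonals $PP'$ and $QQ'$. Exchanging the coordinates if necessary, assume that the chord of $f$ over $QQ'$ is no higher than the chord over $PP'$ at the crossing point.

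The claimed inequality is unchanged if we subtract an affine function from $f$. So assume $f(Q)=f(Q')=f(P')=0$. The condition on the chords then gives $f(P)\ge0$.

The affine function $\ell(x_1,x_2)=x_1-s'-(s-s')x_2$ vanishes on $QQ'$, and $\ell(P)>0>\ell(P')$. Let $\alpha=f(P)/\ell(P)\ge0$. Convexity on the triangles $QQ'P$ and $QQ'P'$ gives $f\le\alpha\ell_+$ on the quadrilateral, with equality at its vertices.

The horizontal lines through $P$ and $P'$ meet the segment $QQ'$. The vertical lines through $Q$ and $Q'$ meet the segment $PP'$. Thus the inward normal of the square at each vertex points into the quadrilateral. Comparing one-sided derivatives in these four directions gives

$$\partial_1f(P)\ge\alpha,\qquad\partial_1f(P')\le0,\qquad\partial_2f(Q)\ge-\alpha(s-s')_+,\qquad\partial_2f(Q')\le\alpha(s'-s)_+.$$

The expression in (a) is therefore at least $\alpha(1-|s-s'|)\ge0$.

(b) Let $\mathbf p=\nabla f(a_1,t)$ and $\mathbf q=\nabla f(s,a_2)$. Monotonicity of $\nabla f$ gives

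$$(s-a_1)(q_1-p_1)+(t-a_2)(p_2-q_2)\ge0.$$

Hence $p_1\le q_1$ or $q_2\le p_2$. This also holds when the two points coincide, since then $\mathbf p=\mathbf q$. In the first case, $v_1p_1+v_2q_2\le\langle\mathbf q,\mathbf v\rangle$. In the second, $v_1p_1+v_2q_2\le\langle\mathbf p,\mathbf v\rangle$. ∎
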